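\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ql}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title{Square summable steps for the composition of two mappings, and a counterexample on a nonconvex domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

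\begin{abstract}
Consider two firmly nonexpansive self-mappings of a subset of a CAT$(0)$ space whose composition has a fixed point. The steps of every orbit of the composition are $O(n^{-1/2})$. We construct an orbit, on a bounded closed nonconvex set, whose steps are not $o(n^{-1/2})$. This cannot happen in a Hilbert space. We prove that it cannot happen on a convex set either: there the steps are square summable, and no faster decay holds in general.
\end{abstract}

\section{Introduction}

Our starting point is the rate of asymptotic regularity obtained by Kohlenbach, L\'opez-Acedo and Nicolae in \cite{KLN}. Let $T_1,T_2$ be firmly nonexpansive self-mappings of a subset $C$ of a CAT$(0)$ space, and suppose that $S:=T_2\circ T_1$ has a fixed point $u$. Given $x_0\in C$, put
\begin{equation}\label{iter}
y_n:=T_1x_n,\qquad x_{n+1}:=T_2y_n,\qquad s_n:=d(x_n,x_{n+1}).
\end{equation}
Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN} showed that the \emph{steps} $s_n$ tend to zero. From their argument, \cite[Theorem 3.1]{KLN} extracts a rate which is exponential in $1/\varepsilon$, that is, $s_n=O(1/\log n)$. These results are stated for mappings of the whole space. However, the proofs evaluate the mappings only on the orbit and at $u$ and $T_1u$, so they apply to every set $C$.

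Much more is known in special cases. On any subset of a Hilbert space, $S$ is $2/3$-averaged (see \cite{BC}), and therefore
\begin{equation}\label{hilb}
\tfrac12 s_n^2\le d(x_n,u)^2-d(x_{n+1},u)^2 .
\end{equation}
Thus $\sum s_n^2<\infty$ and, the steps being nonincreasing, $s_n=o(n^{-1/2})$. In CAT$(0)$ spaces the steps are square summable if $T_1$ and $T_2$ have a common fixed point \cite{ALN}, or if they are resolvents of convex functions \cite{Ban,ALN}. Lytchak and Petrunin \cite{LP} obtained the estimate $o(n^{-1/2})$ for any two metric projections, and showed that a composition of three projections need not be asymptotically regular. Each of these positive results uses a quantity that drops by a multiple of $s_n^2$ at every step. For general pairs \eqref{hilb} is false (Remark \ref{rem-tripod}), and we know of no published improvement of the rate in \cite{KLN}.

We show that the best possible decay along an orbit depends on the domain. For every $C$ one has $s_n=O(n^{-1/2})$, by an easy argument (Proposition \ref{prop-walk}). The main result, Theorem \ref{thm-main}, gives a bounded closed set $C$, two firmly nonexpansive self-mappings with $\Fix(S)\ne\emptyset$, and a single orbit such that
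\[
\limsup_{n\to\infty}\sqrt n\,s_n>0 .
\]
The set $C$ in this example is not convex, and it cannot be. Indeed, Theorem \ref{thm-convex} shows that for convex $C$, which is the setting of \cite{KLN},
\[
\sum_{n=0}^\infty s_n^2\le 196\,d(x_0,u)^2 .
\]
Square summability persists under summable errors (Theorem \ref{thm-errors}), and it is the most that can be said (Proposition \ref{prop-linear}). Its proof follows a second orbit, issued from the midpoint of a step. The example shows that something of this kind is unavoidable: no argument which evaluates the mappings only where \cite{ALN,KLN} do can give $s_n=o(n^{-1/2})$. Section 3 contains the upper bounds and Section 4 the example.

Some ingredients of the example have precedents. Prescribing a mapping on a single orbit goes back to Genel and Lindenstrauss \cite{GL}; see also \cite{BT}. The appendix of \cite{LP} uses the theorem of Alexander, Berg and Bishop \cite{ABB} together with a cone over a cyclic quotient of a CAT$(1)$ space. Convex spacelike hypersurfaces of Minkowski space are used to build CAT$(0)$ spaces in \cite{LebP}.

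\section{Preliminaries}

\subsection{CAT(0) spaces}

We refer to \cite{BH} for CAT$(\kappa)$ spaces. In a CAT$(0)$ space, $[x,y]$ denotes the geodesic from $x$ to $y$, parametrized on $[0,1]$ with constant speed. Following \cite{BN}, put
\[
\ql{xy}{zw}:=\tfrac12\left(d(x,w)^2+d(y,z)^2-d(x,z)^2-d(y,w)^2\right).
\]
This expression is symmetric in the two arrows, and it is additive under the rule $\overrightarrow{xy}=\overrightarrow{xp}+\overrightarrow{py}$. In CAT$(0)$ spaces it satisfies
\begin{equation}\label{CS}
|\ql{xy}{zw}|\le d(x,y)\,d(z,w).
\end{equation}
The following facts are needed only in Section 4.
\begin{itemize}
\item[(F1)] Gluing complete CAT$(\kappa)$ spaces along a common closed convex subset $P$ gives a complete CAT$(\kappa)$ space. The pieces embed isometrically, and points $x,y$ of different pieces are at distance $\inf_{p\in P}(d(x,p)+d(p,y))$ \cite[II.11.1, II.11.3]{BH}.
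\item[(F2)] The Euclidean cone over a complete CAT$(1)$ space is a complete CAT$(0)$ space \cite[II.3.14]{BH}.
\item[(F3)] The boundary at infinity of a complete CAT$(0)$ space, with the angular metric $\angle$, is a complete CAT$(1)$ space. If the ray $c$ represents $\xi$, then $\angle(\xi,\xi')=\lim_{t\to\infty}\angle_{c(t)}(\xi,\xi')$ \cite[II.9.8, II.9.13]{BH}.
\item[(F4)] A complete simply connected Riemannian manifold with boundary is CAT$(0)$ if its interior and its boundary have nonpositive sectional curvature (\cite{ABB} and \cite[II.4.1]{BH}).
\item[(F5)] Finite $\ell^2$-products of complete CAT$(0)$ spaces are complete CAT$(0)$ spaces. So is $L^2(\Omega,W)$, for a probability space $\Omega$ and a complete CAT$(0)$ space $W$. In both cases geodesics are formed coordinatewise \cite[Section 1.2]{Bac}.
\end{itemize}

\subsection{Firmly nonexpansive mappings}

\begin{definition}[see \cite{ALL,ALN}]
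Let $C$ be a subset of a CAT$(0)$ space $X$. A mapping $T:C\to X$ is \emph{firmly nonexpansive} if
\[
d(Tx,Ty)\le d\big([x,Tx](t),[y,Ty](t)\big)\qquad(x,y\in C,\ t\in[0,1]).
\]
It has \emph{property $(P_2)$} if $d(Tx,Ty)^2\le\ql{xy}{TxTy}$ for all $x,y\in C$.
\end{definition}

Firm nonexpansivity implies $(P_2)$ \cite{ALN}, and $(P_2)$ implies nonexpansivity by \eqref{CS}.

For constant speed geodesics $e,f:[0,1]\to X$, the function $d(e(t),f(t))^2$ is convex. Put
\[
\Lambda(e,f):=\frac12\,\frac{d}{dt}\Big|_{t=1^-}d(e(t),f(t))^2 .
\]
Then $T$ is firmly nonexpansive if and only if $\Lambda([x,Tx],[y,Ty])\le0$ for all $x,y\in C$. We have $|\Lambda(e,f)|\le 2D^2$ if the four endpoints lie in a set of diameter $D$. In a product, $\Lambda$ is the sum of its values in the factors, and in $L^2(\Omega,W)$ it is the expectation of its values in $W$. In a convex subset of a Hilbert space, with $w=e(0)-f(0)$ and $w'=e(1)-f(1)$,
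\begin{equation}\label{flat}
2\Lambda(e,f)=2\langle w',w'-w\rangle=|w'|^2-|w|^2+|w'-w|^2 .
\end{equation}

\section{Rates of asymptotic regularity}

Throughout this section $C$ is a subset of a CAT$(0)$ space, $T_1,T_2:C\to C$ have property $(P_2)$, $u\in\Fix(S)$ and $v:=T_1u$. For the sequences \eqref{iter}, nonexpansivity gives
\[
s_{n+1}\le d(y_n,y_{n+1})\le s_n,\qquad d(x_{n+1},u)\le d(y_n,v)\le d(x_n,u).
\]

We first record the bound against which the example is to be measured. Inequality \eqref{heat} below is taken from \cite{ALN,KLN}. Solving such a recursion by a random walk is familiar from the Krasnosel'ski\u\i--Mann iteration; see \cite{CSV}.

\begin{proposition}\label{prop-walk}
If $2d(x_0,u)\le b$, then $s_n\le b/\sqrt{\pi n}$ for all $n\ge1$.
\end{proposition}
\begin{proof}
Write $d_{n,m}=d(x_n,x_m)$ and $w=d(y_n,y_m)$. By $(P_2)$ and \eqref{CS},
\begin{align*}
2w\,d_{n+1,m+1}&\le w^2+d_{n+1,m+1}^2\le\ql{x_nx_m}{y_ny_m}+\ql{x_{n+1}x_{m+1}}{y_ny_m}\\
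&=\ql{x_nx_{m+1}}{y_ny_m}+\ql{x_{n+1}x_m}{y_ny_m}\le w\,(d_{n,m+1}+d_{n+1,m}).
\end{align*}
As $d_{n+1,m+1}\le w$, we get, also when $w=0$,
\begin{equation}\label{heat}
2d_{n+1,m+1}\le d_{n,m+1}+d_{n+1,m}.
\end{equation}
For $0\le n\le m$, the numbers $\beta_{n,m}=2^{1-n-m}\sum_{l=n}^{m-1}\binom{n+m-1}{l}$ satisfy $\beta_{n,n}=0$, and $\beta_{0,m}=1$ if $m\ge1$. By Pascal's rule they satisfy \eqref{heat} with equality when $n<m$. Induction on $n+m$ gives $d_{n,m}\le b\beta_{n,m}$. Finally, $\beta_{n,n+1}=4^{-n}\binom{2n}{n}\le1/\sqrt{\pi n}$.
\end{proof}

On convex sets, the next lemma replaces \eqref{hilb} during periods in which the steps are nearly constant.

\begin{lemma}\label{lem-block}
Let $C$ be convex and put $V_n:=d(x_n,u)^2+d(y_n,v)^2$. For every $k\in\N$,
\[
\sum_{n=1}^k(4s_n^2-3s_0^2)\le V_0-V_k+s_0\,d(x_0,u).
\]
\end{lemma}
\begin{proof}
Let $p_0=x_0$, let $p_1$ be the midpoint of $[x_0,x_1]$, and define $q_j=T_1p_j$ and $p_{j+2}=T_2q_j$. Then $p_{2n}=x_n$ and $q_{2n}=y_n$. For all $j$,
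\[
d(q_j,q_{j+1})\le d(p_j,p_{j+1})\le s_0/2,\qquad d(p_j,u)\le d(x_0,u).
\]
We estimate $t_j:=\ql{p_{j+1}p_{j+2}}{q_jq_{j+1}}$ from both sides. Property $(P_2)$, for $T_1$ and $T_2$ respectively, gives
\[
\ql{p_jp_{j+2}}{q_jq_{j+2}}\ge s_{n+1}^2\ \ (j=2n),\qquad
\ql{p_{j+1}p_{j+3}}{q_{j-1}q_{j+1}}\ge s_{n+1}^2\ \ (j=2n+1).
\]
Split each arrow at the intermediate index. In both cases we obtain $t_j$ and three other terms, each of which is at most $s_0^2/4$ by \eqref{CS}. Hence
\begin{equation}\label{tlow}
2t_{2n}+2t_{2n+1}\ge4s_{n+1}^2-3s_0^2 .
\end{equation}

Now put $E(p,q):=d(p,u)^2+d(q,v)^2-2\ql{up}{vq}$, which is nonnegative by \eqref{CS}. By additivity,
\[
2t_j=E(p_{j+1},q_{j+1})+E(p_{j+2},q_j)-E(p_{j+1},q_j)-E(p_{j+2},q_{j+1}).
\]
Drop the last two terms. To the first two apply $(P_2)$, using $T_1u=v$ and $T_2v=u$:
\[
2t_j\le d(p_{j+1},u)^2-d(q_{j+1},v)^2+d(q_j,v)^2-d(p_{j+2},u)^2 .
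\]
Summation yields
\[
\sum_{j=0}^{2k-1}2t_j\le d(p_1,u)^2-d(p_{2k+1},u)^2+d(y_0,v)^2-d(y_k,v)^2 .
\]
Here $d(p_1,u)\le d(x_0,u)$ and $d(x_k,u)^2-d(p_{2k+1},u)^2\le s_0\,d(x_0,u)$. Together with \eqref{tlow}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm-convex}
Let $C$ be a convex subset of a CAT$(0)$ space, let $T_1,T_2:C\to C$ have property $(P_2)$, let $u\in\Fix(S)$ and put $r:=d(x_0,u)$. For every $\eta\in(0,1/8)$,
\[
(1-8\eta)\sum_{n=0}^\infty s_n^2\le2r^2+\frac{3rs_0}{\eta}.
\]
In particular, $\sum s_n^2\le196r^2$ and $s_n=o(n^{-1/2})$.
\end{theorem}
\begin{proof}
Divide $\N$ into consecutive blocks $[m,m')$, where $m'$ is the first $n>m$ with $s_n<(1-\eta)s_m$. If there is no such $n$, the block is infinite and we put $V_{m'}:=0$. Within a block, $4s_n^2-3s_m^2\ge(1-8\eta)s_n^2$. Apply Lemma \ref{lem-block} to the orbit of $x_m$. Since $(V_n)$ is nonincreasing and $s_m^2\le2rs_m$, we get
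\[
(1-8\eta)\sum_{m\le n<m'}s_n^2\le V_m-V_{m'}+3rs_m .
\]
Sum over the blocks. The numbers $s_m$ add up to at most $s_0/\eta$, and $V_0\le2r^2$. This proves the first claim. For the others take $\eta=1/16$, and recall that $(s_n)$ is nonincreasing with $s_0\le2r$.
\end{proof}

Thus the Hilbert space bound $\sum s_n^2\le 2r^2$ is recovered in the limit $s_0/r\to0$.

\begin{remark}\label{rem-tripod}
Inequality \eqref{hilb} fails with any positive constant in place of $1/2$, even for projections. Here is an example in the spirit of \cite{LP}. Take the product of $\R$ with a tripod having center $o$ and unit legs ending at $a,b,c$. Let $u=(1,o)$, $y_0=(-1,o)$, $v=(0,a)$, $x_0=(0,b)$ and $x_1=(0,c)$. Both $uvy_0x_0$ and $uvy_0x_1$ are flat squares. If $T_1,T_2$ are the projections onto $[v,y_0]$ and $[u,x_1]$, then $Su=u$ and $Sx_0=x_1\neq x_0$, while $d(x_1,u)=d(x_0,u)$.
\end{remark}

We next allow errors, as in \cite{KLN}. From now on, all constants implied by $O(\cdot)$ are absolute.

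\begin{theorem}\label{thm-errors}
Let $C,T_1,T_2,u$ be as in Theorem \ref{thm-convex}. Let $(x_n),(y_n)$ be sequences in $C$ with $d(y_n,T_1x_n)+d(x_{n+1},T_2y_n)\le\gamma_n$, where $R:=d(x_0,u)+\sum\gamma_n<\infty$. Then $\sum d(x_n,x_{n+1})^2=O(R^2)$.
\end{theorem}
\begin{proof}
Put $r_n=d(x_n,u)$, $\sigma_n=d(x_n,Sx_n)$ and $\Gamma_{m,n}=\sum_{i=m}^{n-1}\gamma_i$. Since $d(x_{n+1},Sx_n)\le\gamma_n$, we have $d(x_n,S^{n-m}x_m)\le\Gamma_{m,n}$ for $m\le n$. Hence $r_n\le R$, $\sigma_n\le2R$ and $\sigma_n\le\sigma_m+2\Gamma_{m,n}$.

Form blocks $[m,m')$, where $m'$ is the first $n>m$ with $\Gamma_{m,n}>0.01\sigma_m$ or $\sigma_n<0.96\sigma_m$. In either case $\sigma_{m'}\le0.96\sigma_m+6\Gamma_{m,m'}$, so the sum of the $\sigma_m$ over all blocks is $O(R)$. For $n$ in the block we have $\sigma_n\le1.02\sigma_m$, and the step of the exact orbit at $S^{n-m}x_m$ is at least $0.94\sigma_m$. As $4\cdot0.94^2-3>1/2$, Lemma \ref{lem-block} shows that an infinite block has $\sigma_m=0$, and that a finite one satisfies
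\begin{align*}
\tfrac12(m'-m)\sigma_m^2&\le2r_m^2-2d(S^{m'-m}x_m,u)^2+2R\sigma_m\\
&\le2r_m^2-2r_{m'}^2+4R\,\Gamma_{m,m'}+2R\sigma_m .
\end{align*}
Summing gives $\sum\sigma_n^2=O(R^2)$. Finally, $d(x_n,x_{n+1})\le\sigma_n+\gamma_n$.
\end{proof}

A routine direct sum of rotations shows that Theorem \ref{thm-convex} is optimal, up to the constant.

\begin{proposition}\label{prop-linear}
Let $(\sigma_n)$ be nonnegative, nonincreasing and square summable. There are linear firmly nonexpansive mappings $T_1,T_2$ on $\ell^2(\CC)$ and a point $x_0$ with $|x_0|^2=3\sum\sigma_n^2$ such that $s_n\ge\sigma_n$ for all $n$.
\end{proposition}
\begin{proof}
Let $T_2$ be the identity. Let $T_1$ multiply the $k$th coordinate by $\cos\phi_k\exp(\mathrm i\phi_k)$, where $\sin^2\phi_k=1/(k+1)$; then $2T_1-\mathrm{Id}$ is an isometry. Choose $|x_0(k)|^2=3(k+1)(\sigma_k^2-\sigma_{k+1}^2)$. Then
\[
s_n^2\ge\sum_{k\ge n}3\Big(\frac{k}{k+1}\Big)^n(\sigma_k^2-\sigma_{k+1}^2)\ge\sigma_n^2 .\qedhere
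\]
\end{proof}

\section{A slow orbit on a nonconvex set}

\begin{theorem}\label{thm-main}
There exist a bounded closed subset $C$ of a complete CAT$(0)$ space, firmly nonexpansive mappings $T_1,T_2:C\to C$ with $\Fix(T_2\circ T_1)\ne\emptyset$, and $x_0\in C$, such that the sequence \eqref{iter} satisfies
\[
\limsup_{n\to\infty}\sqrt n\,d(x_n,x_{n+1})>0 .
\]
In particular, $\sum d(x_n,x_{n+1})^2=\infty$.
\end{theorem}

A Euclidean spiral can make $M^2$ steps of size about $1/M$. By \eqref{hilb}, it then uses up a definite amount of its squared distance to any fixed point. We first enlarge the space so that it contains a pair $u,v$ whose distance from the spiral does not decrease at all. We then run through infinitely many such spirals, passing from each to the next at a random time. The resulting violations of firm nonexpansivity are small, and a Hilbert space factor absorbs them.

\subsection{A spiral at constant distance from a fixed point}

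We write $\angle$ for the metric of a CAT$(1)$ space, and $\Sph^3$ for the round unit sphere in $\R^4$.

\begin{lemma}\label{lem-cap}
Let $\beta:\R^4\to\R$ be convex, positively homogeneous and $\lambda$-Lipschitz, with $\lambda<1$. Then $\Sph^3$ embeds isometrically in a complete CAT$(1)$ space containing a point $u$ such that $\cos\angle(u,p)=-\beta(p)$ and $\angle(u,p)\le\pi$ for all $p\in\Sph^3$.
\end{lemma}
\begin{proof}
Mollifying $\beta$, we get a smooth convex function $b$ with $|\nabla b|\le\lambda$ and $b-\beta$ bounded. The Riemannian metric $g=|dp|^2-db^2$ on $\R^4$ is complete. It is the metric induced on the graph of $b$ in Minkowski space, so by the Gauss equation it has nonpositive sectional curvature. Consider
\[
Z=\{(p,s):s\le b(p)\}
\]
inside the Hadamard manifold $(\R^4\times\R,\,g+ds^2)$. The metric induced on $\partial Z$ is $g+db^2=|dp|^2$, which is flat. By (F4), $Z$ with its length metric is CAT$(0)$.

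The Hessian of $b$ with respect to $g$ equals $D^2b/(1-|\nabla b|^2)\ge0$. Hence $\{s\ge b(p)\}$ is convex in the ambient manifold. The metric projection onto this set retracts $Z$ onto $\partial Z$ without increasing lengths. So $\partial Z$ is an isometric copy of Euclidean $\R^4$ in $Z$, and the boundary at infinity of $Z$ contains $\Sph^3$.

The downward vertical rays in $Z$ are mutually asymptotic. Let $u$ be their common point at infinity. For $p\in\Sph^3$, the angle at $c(t)$ between the ray $c(t)=(tp,b(tp))$ and the downward direction has cosine $-\frac{d}{dt}b(tp)$. This tends to $-\beta(p)$, and (F3) completes the proof.
\end{proof}

In the next statement, a \emph{rung} is a geodesic $[\zeta_i,\zeta_j]$ with $i$ even and $|i-j|=1$.

\begin{proposition}\label{prop-stage}
There is $c_1>0$ such that for every sufficiently large integer $M$, with $\theta:=\pi/M$, some complete CAT$(0)$ space $X_M$ contains points $u,v,\zeta_0,\zeta_1,\dots$ with the following properties.
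\begin{itemize}
\item[(i)] For every rung $[\zeta_i,\zeta_j]$, the points $u,\zeta_i,\zeta_j,v$ are the consecutive vertices of an isometrically embedded Euclidean unit square.
\item[(ii)] If $i-j$ is even, then $\Lambda([\zeta_i,\zeta_{i+1}],[\zeta_j,\zeta_{j+1}])\le0$. If $i-j$ is odd, then $\Lambda([\zeta_i,\zeta_{i+1}],[\zeta_{j+1},\zeta_j])\le O(\exp(-2j\theta^2))$.
\item[(iii)] $d(\zeta_{2M^2},\zeta_{2M^2+2})\ge c_1/M$.
\item[(iv)] Identify the square of the rung $[\zeta_0,\zeta_1]$ with $[0,1]^2$ so that $u=(0,0)$, $v=(0,1)$ and $\zeta_0=(1,0)$. For every rung $f$ and all $\rho,h,t,h+s,t+s\in[0,1]$,
\[
\big|d\big((\rho,h+s),f(t+s)\big)-d\big((\rho,h),f(t)\big)\big|\le O(\sqrt\theta)\,|s| .
\]
\end{itemize}
\end{proposition}
\begin{proof}
We construct squares of side $\sqrt2$. Rescaling the metric then gives the statement.

\emph{Step 1: the spiral.} Write $\R^4=\CC\times\R\times\R$. Let $\nn=(0,0,1)$, and let $J$ be the reflection changing the sign of the last coordinate. For $\kappa\in[1/2,1]$ define $\Psi:\CC\to\Sph^3$ by
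\[
\Psi(c)=\frac{(2c/\kappa,\ 1-|c|^2,\ 1+|c|^2)}{\sqrt{2+4|c|^2/\kappa^2+2|c|^4}} .
\]
We have $D\Psi(0)c=(\sqrt2c/\kappa,0,0)$, and the differential of $c\mapsto D\Psi(c)c-\Psi(c)$ vanishes at $0$. So there is $c_0>0$, independent of $\kappa$, such that on the disc $|c|\le c_0$
\begin{equation}\label{disc}
|\Psi(c)-\Psi(c')|\ge|c-c'|\quad\text{and}\quad c\mapsto D\Psi(c)c-\Psi(c)\ \text{ is $\tfrac12$-Lipschitz}.
\end{equation}
Now put
\[
a=\exp(-2\theta^2+\mathrm i\theta),\qquad\kappa^2=\frac{\cos\theta}{\cosh(2\theta^2)},\qquad\zeta_i=J^i\Psi(c_0a^i).
\]
For $\kappa=1$ the last coordinate of $\Psi$ would be identically $1/\sqrt2$. Since $1-\kappa=O(\theta^2)$, on the disc this coordinate equals $1/\sqrt2+O(\theta^2)$ and is $O(\theta^2)$-Lipschitz. In particular,
\begin{equation}\label{vert}
\angle(\zeta_i,(-1)^i\nn)=\frac\pi4+O(\theta^2),\qquad \zeta_i-\zeta_{i+1}=(-1)^i\sqrt2\,\nn+O(\theta).
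\end{equation}

If $c\ne0$ and $c'=ca^k$, then $\langle\Psi(c),J\Psi(c')\rangle$ is a positive multiple of
\[
4\kappa^{-2}\operatorname{Re}(\bar cc')-2|c|^2-2|c'|^2=4|c||c'|\big(\kappa^{-2}\cos(k\theta)-\cosh(2k\theta^2)\big).
\]
For odd $k$ we have $\cos(k\theta)\le\cos\theta$, because $2\pi$ is an even multiple of $\theta$. Therefore
\begin{equation}\label{polar}
\langle\zeta_i,\zeta_j\rangle\le0\ \text{ if $i-j$ is odd},\qquad\langle\zeta_i,\zeta_{i+1}\rangle=0 .
\end{equation}

\emph{Step 2: properties (ii) and (iii).} The space $X_M$ will contain $\R^4$ isometrically, so we check these in $\R^4$. For $c,c'$ in the disc and $s\ge0$, let $w(s)=\Psi(\exp(-s)c)-\Psi(\exp(-s)c')$ and $w=w(0)$. By \eqref{disc}, $|\dot w(s)+w(s)|\le|w(s)|/2$. Hence
\[
|w(s)|^2\le\exp(-s)|w|^2,\qquad|w(s)-w|\le\tfrac32s|w| .
\]
The vector $w'=J\Psi(ac)-J\Psi(ac')$ is obtained from $w(2\theta^2)$ by rotating the complex coordinate through $\theta$ and changing the sign of the last coordinate, which is $O(\theta^2)|w|$. Thus $|w'-w|\le(\theta+O(\theta^2))|w|$, and for large $M$
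\[
|w'|^2-|w|^2+|w'-w|^2\le\big(-\theta^2+O(\theta^3)\big)|w|^2\le0 .
\]
By \eqref{flat}, and since $J$ is an isometry, this gives the first part of (ii). With $c'=0$ it gives $\Lambda([\zeta_i,\zeta_{i+1}],[J^i\Psi(0),J^{i+1}\Psi(0)])\le0$. If $i-j$ is odd, the points $\zeta_{j+1},\zeta_j$ are within $O(|a|^j)$ of $J^i\Psi(0),J^{i+1}\Psi(0)$ respectively, so \eqref{flat} gives the second part. Property (iii) follows from
\[
|\zeta_i-\zeta_{i+2}|\ge c_0|a|^i|1-a^2|\ge c_0|a|^i\sin2\theta,\qquad|a|^{2M^2}=\exp(-4\pi^2).
\]

\emph{Step 3: the points $u$ and $v$.} Let $K\subset\R^4$ be the closed convex cone generated by the $\zeta_i$ with $i$ even and by the spherical ball of radius $\pi/4-\theta$ about $\nn$. Let $K^\circ$ be its polar cone, and put $P=K\cap\Sph^3$ and $P'=K^\circ\cap\Sph^3$. By \eqref{vert}, for large $M$ the set $P$ lies between the balls of radii $\pi/4\pm\theta$ about $\nn$. Hence $P'$ lies between the balls of the same radii about $-\nn$. By \eqref{vert} and \eqref{polar}, $P'$ contains the $\zeta_j$ with $j$ odd.

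For $p\in P$ and $q\in P'$ define the nonnegative numbers
\[
\alpha(p)=\angle(p,P')-\frac\pi2,\qquad\alpha'(q)=\angle(q,P)-\frac\pi2 .
\]
They vanish at the points $\zeta_i$, by \eqref{polar}, while $\alpha(\nn)$ and $\alpha'(-\nn)$ equal $\pi/4+O(\theta)$. On a shortest arc from $p$ to $q$, the point at distance $\alpha(p)$ from $p$ is at least $\pi/2$ away from $P'$. It therefore belongs to $P$, because $K^{\circ\circ}=K$. Consequently,
\begin{equation}\label{gap}
\angle(p,q)\ge\alpha(p)+\frac\pi2+\alpha'(q).
\end{equation}

Apply Lemma \ref{lem-cap} to $\beta=(1-\theta)\max_{q\in P'}\langle\cdot,q\rangle$, and glue the resulting space to $\Sph^3$ along $P$ only. This adds a point $u$ with
\[
\angle(u,p)=\arccos\big((1-\theta)\sin\alpha(p)\big)\ge\frac\pi2-\alpha(p)\qquad(p\in P).
\]
In the same way glue a second space along $P'$, adding a point $v$ with $\angle(v,q)=\arccos((1-\theta)\sin\alpha'(q))$ for $q\in P'$. By (F1), the result $\Sigma_0$ is a complete CAT$(1)$ space. By (F1) and \eqref{gap}, $\angle(u,v)\ge3\pi/2$ in $\Sigma_0$. If $i$ is even and $|i-j|=1$, the path $u,\zeta_i,\zeta_j,v$ consists of three arcs of length $\pi/2$, so it is a shortest path.

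\emph{Step 4: closing the squares.} Take copies of $\Sigma_0$ indexed by $\mathbb Z$, and join the point $v$ of each copy to the point $u$ of the next by an arc of length $\pi/2$. By (F1) this chain is a complete CAT$(1)$ space. Every nontrivial shift moves each point by at least $2\pi$. Let $\Sigma$ be the quotient by the shifts. The projection to $\Sigma$ is a covering which preserves all distances not exceeding $\pi$, and each geodesic triangle of perimeter less than $2\pi$ lifts to an isometric triangle. So $\Sigma$ is a complete CAT$(1)$ space containing $\Sph^3$ isometrically.

Each loop $u,\zeta_i,\zeta_j,v,u$ as above lifts to a geodesic line of period $2\pi$. It is therefore an isometrically embedded circle of length $2\pi$ in $\Sigma$. Let $X_M$ be the Euclidean cone over $\Sigma$, and regard $\Sigma$ as its unit sphere. By (F2), $X_M$ is a complete CAT$(0)$ space. It contains $\R^4$, and each of these circles spans a Euclidean plane in which $u,\zeta_i,\zeta_j,v$ form a square. This proves (i).

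\emph{Step 5: property (iv).} Let $\Pi$ be the plane of $u,\zeta_0,\zeta_1,v$. Let $\mm\in\Pi$ be the midpoint of the arc from $u$ to $\zeta_0$. In $\Pi$ we have $v-u=-\sqrt2\,\mm$, and $-\mm$ is the midpoint of the arc from $v$ to $\zeta_1$. Both $\angle(\nn,u)$ and $\angle(\nn,\zeta_0)$ equal $\pi/4+O(\theta)$, so the CAT$(1)$ inequality gives
\[
\cos\angle(\nn,\mm)\ge\frac{\cos\angle(\nn,u)+\cos\angle(\nn,\zeta_0)}{\sqrt2}\ge1-O(\theta).
\]
Thus $\angle(\nn,\mm)=O(\sqrt\theta)$, and likewise $\angle(-\nn,-\mm)=O(\sqrt\theta)$. For $p\in\Pi$ and $q\in\R^4$, the function $s\mapsto d(p+s\mm,q+s\nn)$ is convex on $\R$ and at most $|p|+|q|+O(\sqrt\theta)|s|$. It is therefore $O(\sqrt\theta)$-Lipschitz. By \eqref{vert}, every rung has velocity $-\sqrt2\,\nn+O(\theta)$, and (iv) follows.
\end{proof}

\subsection{Joining the spirals}

Given points $u,v$ and a sequence $(z_i)_{i\in\N}$, write $e_i=[z_i,z_{i+1}]$. Call $(i,j)$ \emph{admissible} if $j-i$ is positive and even, or if $j=\infty$. In the latter case $e_\infty$ means $[u,v]$ for even $i$ and $[v,u]$ for odd $i$. We aim at $\Lambda(e_i,e_j)\le0$ for all admissible pairs, and measure the failure of this inequality by the functions
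\[
\omega_N(i,j):=\frac1N\min\Big\{1,\frac{(j-i)^2}{N}\Big\}\,\one_{i\le N},\qquad N=1,2,\dots
\]

\begin{lemma}\label{lem-join}
There are a complete CAT$(0)$ space, points $u,v$ and a bounded sequence $(z_i)$ in it, and numbers $w_N\ge0$ with $\sum w_N<\infty$, such that $\limsup\sqrt n\,d(z_{2n},z_{2n+2})>0$ and
\[
\Lambda(e_i,e_j)\le\sum_{N\ge1}w_N\,\omega_N(i,j)\qquad\text{for all admissible }(i,j).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: parameters.} We define even integers $0=A_1<B_1<A_2<\cdots$ inductively. Given $A_k$, choose $M_k$ so large that Proposition \ref{prop-stage} applies and $\theta_k=\pi/M_k$ satisfies $A_k^2\sqrt{\theta_k}\le2^{-k}$. Next choose an even $I_k\ge2M_k^2+2$ so large that $B_k:=A_k+I_k$ satisfies $B_k^2\exp(-2I_k\theta_k^2)\le2^{-k}$. Finally, put
\[
m_k=\max\{B_k,2^k\},\qquad\tau_k=m_k^2,\qquad N_k=m_k^5,\qquad A_{k+1}=B_k+4N_k\le5N_k .
\]

\emph{Step 2: the sequence.} Let $W$ be obtained by gluing the spaces $X_{M_k}$ along $[u,v]$, and denote the $k$th spiral by $(\zeta_i^k)$. By (F1), two squares from different pieces form an isometrically embedded flat rectangle. In particular, $W$ contains a rectangle $R_k=[-1,1]\times[0,1]$ with $u=(0,0)$, $v=(0,1)$ and
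\[
(-1,0)=\zeta^k_{I_k},\quad(-1,1)=\zeta^k_{I_k+1},\quad(1,0)=\zeta_0^{k+1},\quad(1,1)=\zeta_1^{k+1}.
\]
Fix a smooth nondecreasing function $\chi$ which equals $-1$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $U_k$ be independent random variables on a probability space $\Omega$, where $U_k$ has density
\[
\varphi_k(t)=\frac2{N_k}\Big(1-\frac t{N_k}\Big)\one_{0\le t\le N_k}.
\]
Put $h_i(t)=t$ for even $i$ and $h_i(t)=1-t$ for odd $i$. Define
\begin{align*}
z_i&=\zeta^k_{i-A_k}&&(A_k\le i\le B_k),\\
z_i&=(\rho_i,h_i(0))\in R_k,\quad\rho_i=\chi\Big(\frac{i-B_k-U_k}{\tau_k}\Big)&&(B_k\le i\le A_{k+1}).
\end{align*}
The two definitions agree at the common indices. We regard $u$, $v$ and the $z_i$ as points of $L^2(\Omega,W)$. All values of the $z_i$ lie within distance $2$ of $u$. For $n=A_k/2+M_k^2$, property (iii) gives $\sqrt n\,d(z_{2n},z_{2n+2})\ge c_1$.

In the rest of the proof $\Lambda$ is computed in $W$, so we have to bound $\EE\Lambda(e_i,e_j)$. We claim that it is at most an absolute constant times
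\begin{equation}\label{claim}
\begin{split}
\sum_{k\ge1}\Big(&\sqrt{\theta_{k+1}}\,\one_{i\le A_{k+1}}+\Big(\exp(-2I_k\theta_k^2)+\frac{\tau_k}{N_k}\Big)\one_{i\le B_k}\\
&+\frac1{N_k}\one_{i\le B_k+\tau_k}+\frac1{m_k}\,\omega_{5N_k}(i,j)\Big).
\end{split}
\end{equation}
This suffices. Indeed, $\one_{i\le N}\le N^2\omega_N(i,j)$, so by Step 1 each of the four terms is at most $O(2^{-k})\,\omega_N(i,j)$, for some $N$ not depending on $i,j$.

We say that $i$ lies in \emph{spiral $k$} if $A_k\le i<B_k$, and in \emph{crossing $k$} if $B_k\le i<A_{k+1}$. In the latter case put $\delta_i=\rho_{i+1}-\rho_i$, so that $0\le\delta_i\le O(1/\tau_k)$. Call $e_i$ \emph{moving} if $i$ lies in a crossing and we do not have $\rho_i=\rho_{i+1}\in\{-1,1\}$. In crossing $k$ this event has probability $O(\tau_k/N_k)$. If $e_i$ is not moving, then $e_i=f\circ h_i$ for a rung $f$.

\emph{Step 3: averaging.} Let $i$ lie in crossing $k$, and drop the index $k$. For bounded measurable $H:\R\to\R$ put
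\begin{align*}
\Delta H&:=\EE\big[H(i+1-B-U)-H(i-B-U)\big]\\
&\phantom{:}=\int H(s)\big(\varphi(i+1-B-s)-\varphi(i-B-s)\big)\,ds .
\end{align*}
The total variation of $\varphi$ is $4/N$, so
\begin{equation}\label{av1}
|\Delta H|\le\frac4N\sup|H| .
\end{equation}
For $t>0$ we have $-2/N^2\le\varphi(t+1)-\varphi(t)\le0$. Use this when $i>B+\tau$, and \eqref{av1} otherwise. If $H$ vanishes on $[\tau,\infty)$, we obtain
\begin{equation}\label{av2}
\Delta H\le\frac4N\sup|H|\,\one_{i\le B+\tau}+\frac2{N^2}\int\max\{-H,0\}.
\end{equation}

\emph{Step 4: both indices in crossing $k$.} Both geodesics lie in $R_k$, and $h_i=h_j$. By \eqref{flat},
\[
2\Lambda(e_i,e_j)=(\rho_{j+1}-\rho_{i+1})^2-(\rho_j-\rho_i)^2+(\delta_j-\delta_i)^2 .
\]
Apply \eqref{av2} to $H(s)=\big(\chi((s+j-i)/\tau)-\chi(s/\tau)\big)^2$. The first two terms together then have expectation at most $O(1/N)\one_{i\le B+\tau}$. The last term vanishes unless $e_i$ or $e_j$ is moving, and $|\delta_j-\delta_i|=O(\min\{1/\tau,(j-i)/\tau^2\})$. Since $\tau^3=mN$, its expectation is at most
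\[
O\Big(\frac1N\min\Big\{\frac1\tau,\frac{(j-i)^2}{\tau^3}\Big\}\Big)\le O\Big(\frac1m\Big)\omega_{5N}(i,j).
\]
So the claim holds in this case.

\emph{Step 5: the remaining pairs.} Now $e_i$ and $e_j$ are independent. If $j$ lies in crossing $l$, then $i<B_l$, and the event that $e_j$ is moving contributes $O(\tau_l/N_l)$. This is covered by \eqref{claim}. Outside that event we condition on $e_j$. It remains to bound $\EE\Lambda(e_i,f\circ h_i)$, where $f\circ h_i$ is a fixed possible value of $e_j$, and $f$ is a rung or $[u,v]$.

Suppose first that $i$ lies in spiral $k$. If $f$ is $[u,v]$ or a rung of a later spiral, then $e_i$ and $f\circ h_i$ are equally directed opposite sides of a flat rectangle, and $\Lambda=0$. Otherwise either $j$ lies in spiral $k$, or $f=[\zeta^k_{I_k},\zeta^k_{I_k+1}]$. Then (ii) gives $\Lambda\le O(\exp(-2I_k\theta_k^2))$, as required.

Suppose now that $i$ lies in crossing $k$. Then $j\ge A_{k+1}$, and $f$ is $[u,v]$ or a rung of a spiral $l>k$. The inequality in (iv) holds on all of $R_k$, with $\theta=\theta_{k+1}$. Indeed, for $\rho>0$ and $l=k+1$ it is (iv) itself. In all other cases its left side vanishes, because $d((\rho,h),f(t))^2$ equals $\rho^2+(h-t)^2$ or $(1+|\rho|)^2+(h-t)^2$. Put
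\[
G(\rho)=d\big((\rho,h_i(1)),f(h_i(1))\big)^2,\qquad-1\le\rho\le1 .
\]
This function is convex and $4$-Lipschitz. Moreover, $G(1)\le G(-1)$: both values equal $1$ if $f=[u,v]$, and otherwise $G\le4=G(-1)$. Let $G'$ denote the left derivative, except at $-1$, where we take the right derivative. Since $e_i(t)=(\rho_i+t\delta_i,h_i(t))$, the inequality in (iv) gives
\[
d\big(e_i(t),f(h_i(t))\big)^2\ge G(\rho_i+t\delta_i)-O(\sqrt{\theta_{k+1}})(1-t),
\]
with equality at $t=1$. Hence
\[
2\Lambda(e_i,f\circ h_i)\le G'(\rho_{i+1})\delta_i+O(\sqrt{\theta_{k+1}}).
\]
The last term is covered by \eqref{claim}. We drop the index $k$ again. If $i\ge B+2N$, then $\delta_i=0$ and we are done. Otherwise $j-i\ge2N$, so that $\omega_{5N}(i,j)=1/(5N)$. By convexity,
\[
G'(\rho_{i+1})\delta_i\le G(\rho_{i+1})-G(\rho_i)+O(1/\tau)\big(G'(\rho_{i+1})-G'(\rho_i)\big).
\]
Apply \eqref{av2} to $H(s)=G(\chi(s/\tau))-G(1)$, which can be negative only on $(0,\tau)$. Apply \eqref{av1} to $H(s)=G'(\chi(s/\tau))$. We obtain
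\[
\EE\big[G'(\rho_{i+1})\delta_i\big]\le O\Big(\frac1N\Big)\one_{i\le B+\tau}+O\Big(\frac\tau{N^2}+\frac1{\tau N}\Big).
\]
The last term is $O(1/(mN))$. This proves the claim, and with it the lemma.
\end{proof}

\subsection{Removing the violations}

\begin{lemma}\label{lem-slack}
Let $w_N\ge0$ and $\sum w_N<\infty$. There is a bounded sequence $(\xi_i)$ in a Hilbert space such that, with $\xi_\infty=\xi_{\infty+1}=0$,
\[
\Lambda([\xi_i,\xi_{i+1}],[\xi_j,\xi_{j+1}])\le-\sum_{N\ge1}w_N\,\omega_N(i,j)\qquad(0\le i<j\le\infty).
\]
\end{lemma}
\begin{proof}
Fix $N$, let $b(\phi)=\exp(-1/N+\mathrm i\phi/\sqrt N)$, and put $\xi_i^N=b^i\in L^2([0,1],\CC)$, with $b^\infty=0$. By \eqref{flat}, the value of $\Lambda$ for this sequence is
\[
\int_0^1|b|^{2i+2}\,|1-b^{j-i}|^2\,(1-\operatorname{Re}b^{-1})\,d\phi .
\]
Here
\[
\operatorname{Re}b^{-1}\ge\Big(1+\frac1N+\frac1{2N^2}\Big)\Big(1-\frac1{2N}\Big)\ge1+\frac1{4N},
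\]
and $|b|^{2i+2}\ge\exp(-4)$ for $i\le N$. Furthermore, $|1-b^l|\ge|\sin(l\phi/\sqrt N)|$ for finite $l$, and $\int_0^1\sin^2(\sigma\phi)\,d\phi\ge\frac15\min\{1,\sigma^2\}$. So the integral is at most $-\omega_N(i,j)/(20\exp(4))$. In the Hilbert direct sum over $N$, take $\xi_i=\big(\sqrt{20\exp(4)w_N}\,\xi_i^N\big)_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $Y$ be the product of the spaces from Lemmas \ref{lem-join} and \ref{lem-slack}, and put $\bar z_i=(z_i,\xi_i)$, $\bar u=(u,0)$ and $\bar v=(v,0)$. For these points, $\Lambda\le0$ for all admissible pairs. Hence the rules
\[
F_1\bar z_{2n}=\bar z_{2n+1},\quad F_1\bar u=\bar v,\qquad F_2\bar z_{2n+1}=\bar z_{2n+2},\quad F_2\bar v=\bar u
\]
define firmly nonexpansive mappings. They are well defined because $\Lambda\le0$ forces equal points to have equal images.

It remains to give the two mappings a common domain. Let $D$ be the diameter of $\{\bar u,\bar v,\bar z_0,\bar z_1,\dots\}$ and let $L=2D$. In $Y\times\R$ consider
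\begin{align*}
C_1&=\{(\bar z_{2n},0):n\in\N\}\cup\{(\bar u,0),(\bar u,-L)\},\\
C_2&=\{(\bar z_{2n+1},2L):n\in\N\}\cup\{(\bar v,2L),(\bar v,3L)\},
\end{align*}
and define self-mappings of $C_1\cup C_2$ by
\[
T_1(p,t)=\begin{cases}(F_1p,2L)&\text{on }C_1,\\(\bar v,3L)&\text{on }C_2,\end{cases}
\qquad
T_2(p,t)=\begin{cases}(\bar u,-L)&\text{on }C_1,\\(F_2p,0)&\text{on }C_2.\end{cases}
\]
For either mapping and two points of the same set $C_1$ or $C_2$, the factor $\R$ contributes $0$ to $\Lambda$ and the factor $Y$ contributes at most $0$. For points of different sets, $\R$ contributes at most $-L^2$ by \eqref{flat}, and $Y$ at most $2D^2$. Thus $T_1$ and $T_2$ are firmly nonexpansive. They extend by continuity to firmly nonexpansive self-mappings of the closure $C$ of $C_1\cup C_2$.

The point $(\bar u,0)$ is fixed by $T_2\circ T_1$. The orbit of $x_0=(\bar z_0,0)$ is $x_n=(\bar z_{2n},0)$, and $d(x_n,x_{n+1})\ge d(z_{2n},z_{2n+2})$. Lemma \ref{lem-join} now gives $\limsup\sqrt n\,s_n>0$. A nonincreasing sequence with this property is not square summable.
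\end{proof}

In a Hilbert space, every firmly nonexpansive mapping on a subset extends to the whole space, by the Kirszbraun--Valentine theorem. Theorems \ref{thm-convex} and \ref{thm-main} show that for our pair even a change of the ambient space does not help.

\begin{corollary}
Let $C,T_1,T_2$ be as in Theorem \ref{thm-main}. There is no CAT$(0)$ space containing an isometric copy of $C$ to which both $T_1$ and $T_2$ extend as self-mappings with property $(P_2)$.
\end{corollary}

\begin{remark}
The lower bound in Theorem \ref{thm-main} is obtained along a sparse subsequence. We do not know whether, on a nonconvex set and with $\Fix(S)\neq\emptyset$, one can have $\liminf\sqrt n\,s_n>0$.
\end{remark}

\end{document}
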